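# Near-optimal Bayesian model selection in polynomial time for sparse, well-conditioned normal regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study selection among the $2^m$ submodels of a normal linear regression with $n$ observations. The coefficients are drawn independently from known laws. Each is nonzero with probability at most $p$, and the laws are otherwise arbitrary apart from a weak tail bound. Suppose that the Gram matrices of all sets of $s$ regressors have their eigenvalues in a common interval with endpoint ratio $\kappa$, and that $s\geq\max(1,pm)(\kappa\log N)^{130}$, where $N$ is a sufficiently large bound on $n$, $m$ and $\kappa$. We prove that an annealed Metropolis algorithm samples the posterior distribution in time polynomial in $N$, with expected total variation error at most $N^{-2}$, at every signal strength. This gives a polynomial-time rule whose probability of selecting the true model, averaged over the prior, is within $4N^{-2}$ of the best possible. The results extend to finitely many candidate priors and error variances, and, for designs of full rank, to dense models whose coefficients take finitely many sufficiently separated values. The polynomials obtained have high degree.

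*Some key words:* Bayes risk; Best subset selection; Linear regression; Markov chain Monte Carlo; Spike-and-slab prior; Variable selection.

## 1. INTRODUCTION

Consider the regression model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1·1}$$

where $X$ is a fixed $n\times m$ matrix. We wish to select the true model $\{j:\beta_j\neq0\}$.

For fixed $m$, and with the eigenvalues of $X'X$ all of order $n$, Rao & Wu (1989) gave two strongly consistent solutions. One minimizes a penalized residual sum of squares over all $2^m$ models. The other avoids that search by deleting one variable at a time from the full model; see Bai, Fujikoshi & Hu (2018) for its behaviour in high dimensions. Rao & Wu noted that the penalty may have to reflect the cost of a wrong selection, calibrated it on hypothetical coefficient vectors, and left its proper choice open.

Once costs and a distribution of coefficients are specified, the best rule is the Bayes rule, which again involves all $2^m$ models. We ask whether it is possible, under an eigenvalue condition like theirs, to avoid the search and lose essentially nothing.

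For unrestricted designs there are computational obstacles (Foster, Karloff & Thaler, 2015; Gao & Aragam, 2025). Guarantees for fast methods usually concern signals strong enough for exact recovery; see Guo, Zhu & Fan (2020). For rare and weak signals and a sparse Gram matrix, Jin, Zhang & Zhang (2014) attain the optimal number of selection errors up to logarithmic factors. Posterior simulation (George & McCulloch, 1993) aims at the Bayes rule itself. It has been proved to take polynomial time in the following settings, where $k$ is the expected size of the model.

| Setting | Source |
|---|---|
| Posterior concentrated on one model | Yang, Wainwright & Jordan (2016) |
| Random design, $n$ at least a constant multiple of $m$ | Montanari & Wu (2024) |
| Restricted isometry ensembles, normal nonzero coefficients, $n\geq k^3(\log m)^{O(1)}$ | Kumar, Sarkar, Tian & Zhu (2025) |

The last is the closest result known to us. Like ours, it holds at every signal strength for data generated from the prior. We replace $k^3$ by $k$, allow essentially any law for the nonzero coefficients, and allow every fixed design satisfying a sparse eigenvalue condition. The condition number need not be near one, so regressors may be strongly correlated. The main results are in § 3. Dense models are treated in § 4, and unknown priors and variances in § 5.

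The proof compares two independent draws from the posterior. Each is distributed like the true coefficient vector, so the set on which they differ is covered by two sparse random sets. It therefore splits into small clusters whose interactions have small operator norm. Exchanging clusters between the draws gives a high-temperature Ising model from which the prior has cancelled. The variance inequality for that model then transfers to the posterior.

Several ingredients have precedents. Exchanges between two configurations appear in Jerrum & Sinclair (1989), van den Berg (1993) and Houdayer (2001). Connected sets in the thresholded Gram matrix are used by Jin et al. (2014). Lemma 2 is a form of random paving (Tropp, 2008) for two dependent sets. Huang, Mohanty, Rajaraman & Wu (2025) combine annealing with the weak Poincaré inequalities of Röckner & Wang (2001). Annealing by adding noise to the data is related to stochastic localization (El Alaoui & Montanari, 2022) and is used by Xun, Gupta & Price (2025).

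## 2. PRELIMINARIES

Write $X_J$ for the columns of $X$ indexed by $J$. We assume that, for some integer $s\leq m$,

$$0<a_1\leq\lambda_{\min}(X_J'X_J)\leq\lambda_{\max}(X_J'X_J)\leq a_2\qquad(1\leq|J|\leq s), \tag{2·1}$$

and put $\kappa=a_2/a_1$. With $s=m$ this is the eigenvalue condition of Rao & Wu, up to scaling. Smaller values of $s$ permit $m>n$.

Throughout, $N$ is an integer no smaller than $n$, $m$, $\kappa$ and a sufficiently large absolute constant. The letter $c$ denotes absolute constants, $\|\cdot\|$ the Euclidean or operator norm, and $d$ the total variation distance. Put

$$C=\kappa\log N,\qquad L=\lceil\log N/\log C\rceil,\qquad\delta=C^{-20},$$

so that $L\leq C$ and $N\leq C^L\leq N^3$. The sparsity condition is

$$pm\leq sC^{-130},\qquad s\geq\min(m,C^{130}). \tag{2·2}$$

By rescaling $X$ and $\beta$ we take $a_2=1$, unless otherwise stated.

Let $G=X'X$. Form a graph on $\{1,\ldots,m\}$ by joining $i\neq j$ when $|G_{ij}|>\delta$. Connectedness and components refer to induced subgraphs of this graph. Let $Q$ be obtained from $G$ by setting to zero the diagonal and the entries corresponding to edges. Call a set $T$ *scattered* if all its components have fewer than $L$ points and $\|Q_{TT}\|\leq C^{-7}$.

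By (2·1), any $s$ entries of a row of $G$ that include the diagonal entry have Euclidean norm at most one. Hence the degrees are at most $\delta^{-2}$, and $\|G-Q\|\leq2/\delta$. By the usual count of subtrees, there are at most $m(e\delta^{-2})^l$ connected sets with $l$ points.

**LEMMA 1.** *Let $\omega\in\{-1,1\}^r$ have probabilities proportional to $\exp(\tfrac12\omega'A\omega+h'\omega)$, where $A$ is symmetric, $\|A\|\leq\frac14$ and $h$ is arbitrary. Then, for every function $g$,*

$$\operatorname{var}g\leq2\sum_aE\operatorname{var}(g\mid\omega_b,\ b\neq a).$$

*Proof.* Eldan, Koehler & Zeitouni (2022, Theorem 1) prove this inequality with constant $(1-\|A\|)^{-1}$ when $A$ is nonnegative definite and $\|A\|<1$. Apply their result to $A+\frac14I$, which defines the same law. □

**LEMMA 2.** *Assume (2·1) and (2·2). Let $B$ and $\tilde B$ be random sets, each of which contains the indices $1,\ldots,m$ independently with probabilities at most $p$. Their joint law is arbitrary. With probability at least $1-2N^{-22}$, every subset of $B\cup\tilde B$ is scattered.*

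*Proof.* We first show that, with probability at least $1-N^{-22}$:

(i) $s=m$ or $|B|\leq s/2$;

(ii) every connected set of $L$ points has fewer than $L/2$ points in $B$;

(iii) every $z\in\{0,\pm1\}^m$ with at most $s$ nonzero entries satisfies

$$\sum_{j\in B}\min\{(Qz)_j^2/\delta^2,1\}\leq25\|z\|_1\log N.$$

For numbers $t_j\in[0,1]$, independence gives

$$E\exp\Big(\sum_{j\in B}t_j\Big)\leq\exp\Big(2p\sum_jt_j\Big). \tag{2·3}$$

Thus (i) fails with probability at most $\exp(-C^{130}/4)$. Since $p\leq C^{-130}$, (ii) fails with probability at most

$$m(2e\delta^{-2}p^{1/2})^L\leq NC^{-24L}\leq N^{-23}.$$

For (iii), splitting the columns into groups of at most $s$ shows that $\|X\|^2\leq2m/s$. Therefore

$$\|Qz\|^2\leq2\|X\|^2\|Xz\|^2+2\|(G-Q)z\|^2\leq12(m/s)\delta^{-2}\|z\|_1,$$

and $2p\|Qz\|^2/\delta^2\leq\|z\|_1$. By (2·3), a vector with $l\geq1$ nonzero entries violates (iii) with probability at most $e^lN^{-25l}$. There are at most $(2N)^l$ such vectors, and summing over $l$ gives at most $N^{-23}$.

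Suppose now that both sets satisfy (i)–(iii). It suffices to treat $T=B\cup\tilde B$. Then $|T|\leq s$, and by (ii) its components have fewer than $L$ points. It remains to bound $\|Q_{TT}\|$.

Let $y\in[-1,1]^m$ be supported on $T$. Independently for each $i$, put $z_i=\operatorname{sgn}(y_i)$ with probability $|y_i|$, and $z_i=0$ otherwise. The variable $\xi=(Qz)_j/\delta$ is a sum of independent terms bounded by one. Writing $v=E\xi^2$, we have $E\xi^4\leq c(v+v^2)$. The Cauchy–Schwarz inequality gives

$$v^2\leq E\min(\xi^2,1)\,E\max(\xi^2,\xi^4).$$

Hence $\min\{(E\xi)^2,1\}\leq\min(v,1)\leq cE\min(\xi^2,1)$. Averaging (iii) over $z$, we obtain

$$\sum_{j\in T}\min\{(Qy)_j^2/\delta^2,1\}\leq c\|y\|_1\log N. \tag{2·4}$$

Let $\psi(t)=\min(t^2,|t|)$. For $|t|\leq\delta N$,

$$\psi(t)\leq2\sum_{0\leq l\leq\log_2N}2^l\delta\min(4^{-l}t^2/\delta^2,1).$$

Applying (2·4) to each $2^{-l}y$ gives

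$$\sum_{j\in T}\psi\{(Qy)_j\}\leq\alpha\|y\|_1,\qquad\alpha=c\delta\log^2N\leq1. \tag{2·5}$$

Finally let $x$ be a unit vector supported on $T$. For $0\leq l\leq2\log_2N$, put $I_l=\{j:2^{-l-1}<|x_j|\leq2^{-l}\}$, and let $y_l$ equal $2^lx$ on $I_l$ and zero elsewhere. If $|I_l|\leq|I_i|$, then (2·5) yields

$$|y_i'Qy_l|\leq(\alpha|I_i||I_l|)^{1/2}+\alpha|I_l|\leq2(\alpha|I_i||I_l|)^{1/2}.$$

The remaining part of $x$ has norm at most $N^{-1}$, and $\|Q\|\leq\delta N$. Since $\sum_l4^{-l}|I_l|\leq4$,

$$|x'Qx|\leq2\alpha^{1/2}\Big(\sum_l2^{-l}|I_l|^{1/2}\Big)^2+3\delta\leq c\delta^{1/2}\log^2N\leq C^{-7}.\qquad\square$$

**LEMMA 3.** *Let the Markov kernel $P$ be reversible with respect to $\pi$ and have holding probability at least $\frac12$. Put*

$$\mathcal E(f)=\tfrac12\iint\{f(x)-f(y)\}^2\,\pi(dx)P(x,dy).$$

*Suppose that $\operatorname{var}_\pi f\leq\tau\mathcal E(f)+\eta\|f\|_\infty^2$ for all bounded $f$, where $\tau\geq1$. Then every probability measure $\mu\leq2\pi$ satisfies $d(\mu P^l,\pi)\leq(e^{-l/\tau}+\eta)^{1/2}$.*

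*Proof.* The spectrum of $P$ lies in $[0,1]$, so

$$\operatorname{var}(Pf)\leq\operatorname{var}f-\mathcal E(f)\leq(1-\tau^{-1})\operatorname{var}f+\tau^{-1}\eta\|f\|_\infty^2.$$

Iterate, starting from $f=d\mu/d\pi$, and use $d(\mu P^l,\pi)\leq\frac12\{\operatorname{var}(P^lf)\}^{1/2}$. □

## 3. THE SELECTION PROCEDURE

Let $\sigma$ be known, and rescale so that $\sigma=a_2=1$. Let $\beta$ be independent of $\varepsilon$, with law $\nu=\nu_1\times\cdots\times\nu_m$, where

$$\operatorname{pr}(\beta_j\neq0)\leq p\qquad(1\leq j\leq m), \tag{3·1}$$

$$\operatorname{pr}(\|\beta\|_\infty>e^N)\leq N^{-3}. \tag{3·2}$$

Unconditional probabilities and expectations include the randomness of $\beta$. The posterior is $\pi(db)=\ell(b)\nu(db)$, where $\ell(b)\propto\exp(-\frac12\|Y-Xb\|^2)$.

In measuring time, we count arithmetic operations, elementary functions, and uniform or normal variates as single steps. We do the same for computing the $\nu_j$-probability of an interval and for drawing from $\nu_j$ conditioned on an interval.

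Put $K=C^3$, $w=C^{-5}$ and $q=\lceil K/w\rceil$. Divide the real line into cells $[iw,(i+1)w)$. For a vector $x$ indexed by a set $R$, let $\nu[x]$ be the product over $j\in R$ of the $\nu_j$-probabilities of the cells containing $x_j$. Let $\mathcal R$ be the family of nonempty connected sets with at most $L$ points. It has polynomial size and can be listed in polynomial time.

Define a kernel $P$ as follows. From the state $b$, stay put with probability $\frac12$. Otherwise carry out three steps.

First, choose $R$ uniformly from $\mathcal R$.

Secondly, for each $j\in R$, choose uniformly one of the $2q+1$ cells whose index is within $q$ of that of the cell containing $b_j$. Draw $x_j$ from $\nu_j$ conditioned on the chosen cell. If any chosen cell has probability zero, stay at $b$.

Thirdly, move to $\gamma=(x,b_{-R})$ with probability $\min\{1,\ell(\gamma)\nu[x]/(\ell(b)\nu[b_R])\}$.

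In equilibrium, the moves that use $R$ have density

$$\frac1{2|\mathcal R|(2q+1)^{|R|}}\min\Big\{\frac{\ell(b)}{\nu[x]},\frac{\ell(\gamma)}{\nu[b_R]}\Big\} \tag{3·3}$$

with respect to $\nu(db)\nu_R(dx)$, on the permitted pairs of cells. This is symmetric in $b_R$ and $x$, so $P$ is reversible with respect to $\pi$.

**THEOREM 3·1.** *Assume (2·1), (2·2) and (3·1), and let $\tau=N^2C^{50L}\leq N^{152}$. There is a function $\eta(Y)\geq0$ with $E\eta(Y)\leq N^{-20}$ such that, for all bounded $f$,*

$$\operatorname{var}_\pi f\leq\tau\mathcal E(f)+\eta(Y)\|f\|_\infty^2. \tag{3·4}$$

*Proof.* Given $Y$, let $\beta$ and $\tilde\beta$ be independent draws from $\pi$. Each of $(\beta,Y)$ and $(\tilde\beta,Y)$ has the joint law specified by the model. The set $T=\{j:\beta_j\neq\tilde\beta_j\}$ lies in the union of the two supports. By Lemma 2,

$$\operatorname{pr}(T\text{ is not scattered})\leq2N^{-22}. \tag{3·5}$$

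Both residual vectors are standard normal. Hence the event

$$\mathcal F=\{\|X'(Y-X\beta)\|_\infty\leq\log N,\ \|X'(Y-X\tilde\beta)\|_\infty\leq\log N\}$$

satisfies $\operatorname{pr}(\mathcal F^c)\leq4m\exp(-\frac12\log^2N)$.

*Step 1: exchanging components.* Let $T_1,\ldots,T_r$ be the components of $T$. Write $\beta-\tilde\beta=\sum_a\omega_au_a$, where $\omega_a=\pm1$, the vector $u_a$ has support $T_a$, and its first nonzero entry is positive. Changing the sign of $\omega_a$, with $\beta+\tilde\beta$ fixed, exchanges the two draws on $T_a$. This preserves both $T$ and the measure $\nu\times\nu$. Also,

$$\|Y-X\beta\|^2+\|Y-X\tilde\beta\|^2=2\|Y-\tfrac12X(\beta+\tilde\beta)\|^2+\tfrac12\|X(\beta-\tilde\beta)\|^2.$$

Given $\mathcal O=(Y,\beta+\tilde\beta,u_1,\ldots,u_r)$, the signs therefore have probabilities proportional to

$$\exp\Big(-\tfrac14\Big\|\sum_a\omega_aXu_a\Big\|^2\Big)\ \propto\ \exp(\tfrac12\omega'A\omega),\qquad A_{ab}=-\tfrac12u_a'Qu_b. \tag{3·6}$$

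Here we used the facts that no edge joins different components and that diagonal terms do not depend on $\omega$.

Call a component *small* if $\|u_a\|\leq K$, and *large* otherwise. When $T$ is scattered, the submatrix of $A$ indexed by the small components has norm at most $K^2C^{-7}\leq\frac14$.

*Step 2: large components are improbable.* Fix $\mathcal O$ such that $T$ is scattered and some component is large. Fix also the signs of the large components. Put

$$\Lambda=\sum_{\rm large}\|u_a\|^2,\qquad V=\sum_{\rm large}\omega_aXu_a,\qquad W=\sum_{\rm small}\omega_aXu_a.$$

By (2·1) and the bound on $Q_{TT}$,

$$\|V\|^2\geq(\kappa^{-1}-2C^{-7})\Lambda\geq\Lambda/(2\kappa).$$

On $\mathcal F$ we have $\|X'(V+W)\|_\infty\leq2\log N$, so

$$V'(V+W)\leq2\log N\sum_{\rm large}\|u_a\|_1\leq2L^{1/2}(\log N)\Lambda/K\leq\Lambda/(4\kappa).$$

Thus $\mathcal F$ implies $V'W\leq-\Lambda/(4\kappa)$.

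Now $V'W=h'\omega$, where $h_a=V'Xu_a$ and only small components are included. We have

$$\|h\|^2\leq K^2C^{-14}\Lambda=C^{-8}\Lambda.$$

The small signs follow the law in Lemma 1 with field $-\frac12h$. For every field $-th$, that lemma gives $\operatorname{var}(h'\omega)\leq2\|h\|^2$. The mean of $h'\omega$ vanishes at $t=0$ by symmetry, and its derivative in $t$ is minus the variance. At $t=\frac12$ its absolute value is therefore at most $\|h\|^2\leq\Lambda/(8\kappa)$.

By Chebyshev's inequality, the conditional probability of $\mathcal F$ is at most $128\kappa^2C^{-8}/\Lambda\leq\frac12$. Let $\mathcal A$ be the event that $T$ is scattered and all its components are small. We have shown that

$$\operatorname{pr}(\mathcal A^c)\leq2N^{-22}+2\operatorname{pr}(\mathcal F^c)\leq N^{-21}. \tag{3·7}$$

*Step 3: the variance.* From now on condition on $Y$. For $R\in\mathcal R$, let $\gamma=(\tilde\beta_R,\beta_{-R})$ and $\tilde\gamma=(\beta_R,\tilde\beta_{-R})$, and define

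$$D_R=1(R\text{ is a component of }T)\min\Big\{1,\frac{\ell(\gamma)\ell(\tilde\gamma)}{\ell(\beta)\ell(\tilde\beta)}\Big\}\{f(\beta)-f(\gamma)\}^2.$$

Given $\mathcal O$, we can write $f(\beta)=g(\omega)$ and $f(\tilde\beta)=g(-\omega)$, and $\omega$ has the same law as $-\omega$. The event $\mathcal A$ is determined by $\mathcal O$. On it, Lemma 1 gives

$$\tfrac12E[\{f(\beta)-f(\tilde\beta)\}^2\mid\mathcal O]\leq2\operatorname{var}(g\mid\mathcal O)\leq2\sum_RE(D_R\mid\mathcal O).$$

For the last inequality, two sign vectors differing only at $a$, with probabilities $\rho_1$ and $\rho_2$, contribute $\rho_1\rho_2/(\rho_1+\rho_2)$ times their squared difference in $g$ to the $a$th term in Lemma 1. They contribute $2\min(\rho_1,\rho_2)$ times that squared difference to $E(D_{T_a}\mid\mathcal O)$.

There are at most $m$ components. Consequently

$$\operatorname{var}_\pi f\leq2\sum_RE(D_R1_{\mathcal A\cap\mathcal F}\mid Y)+\eta(Y)\|f\|_\infty^2, \tag{3·8}$$

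where $\eta(Y)=2\operatorname{pr}(\mathcal A^c\mid Y)+8m\operatorname{pr}(\mathcal F^c\mid Y)$. By (3·7), $E\eta(Y)\leq N^{-20}$.

*Step 4: removing the second draw.* Let $\mathcal H=\{b:\|X'(Y-Xb)\|_\infty\leq2K\}$. If $b\in\mathcal H$, moving its coordinates in $R$ within their cells changes $\log\ell(b)$ by at most $2KLw+\frac12Lw^2\leq1$. Since $\int\ell\,d\nu=1$, it follows that, for every $x$,

$$\nu[x]\int\ell(x,b_{-R})\,1\{(x,b_{-R})\in\mathcal H\}\,\nu_{-R}(db_{-R})\leq e. \tag{3·9}$$

On $\mathcal A\cap\mathcal F$, if $R$ is a component of $T$, then $\|\beta_R-\tilde\beta_R\|\leq K$ and both $\tilde\beta$ and $\tilde\gamma$ belong to $\mathcal H$. The expectation in (3·8) is an integral against $\nu\times\nu$ with weight

$$\min\{\ell(\beta)\ell(\tilde\beta),\ \ell(\gamma)\ell(\tilde\gamma)\}.$$

Put $x=\tilde\beta_R$ and integrate over $\tilde\beta_{-R}$, applying (3·9) to each term of the minimum. This gives

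$$E(D_R1_{\mathcal A\cap\mathcal F}\mid Y)\leq e\iint_{\|x-b_R\|\leq K}\min\Big\{\frac{\ell(b)}{\nu[x]},\frac{\ell(\gamma)}{\nu[b_R]}\Big\}\{f(b)-f(\gamma)\}^2\,\nu(db)\nu_R(dx),$$

where now $\gamma=(x,b_{-R})$. All these moves are permitted by $P$. By (3·3), the first term on the right of (3·8) is at most $8e|\mathcal R|(2q+1)^L\mathcal E(f)$. Since $|\mathcal R|\leq mL(eC^{40})^L$, this is at most $\tau\mathcal E(f)$. □

To use (3·4) we need a good starting distribution. We obtain one by adding noise to the data and then removing it gradually. Every intermediate target is then a correctly specified posterior, to which Theorem 3·1 applies.

Put $t_i=\exp(-4N+iN^{-3})$ for $0\leq i\leq4N^4$. Using an independent standard Brownian motion $\mathcal W$ in $\mathbb R^n$, generate

$$Y_i=Y+\mathcal W(t_i^{-1}-1).$$

Then $Y_i$ follows (1·1) with error variance $t_i^{-1}$, and the last $Y_i$ is $Y$. Let $\pi_i$ be the posterior given $Y_i$. Let $P_i$ be the corresponding kernel, with likelihood $\exp(-\frac12t_i\|Y_i-Xb\|^2)$ and cells of width $wt_i^{-1/2}$.

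The sampler starts with a draw from $\nu$. For $i=1,\ldots,4N^4$ in turn, it makes $l=\lceil20\tau\log N\rceil$ steps of $P_i$. Let $\hat\pi$ be the law of its output given $Y$.

**THEOREM 3·2.** *Under (2·1), (2·2), (3·1) and (3·2), the sampler takes at most $N^c$ steps, and*

$$E\,d(\hat\pi,\pi)\leq N^{-2}.$$

*Proof.* Markov kernels contract total variation. Conditioning on all the $Y_i$ and then averaging, we obtain

$$E\,d(\hat\pi,\pi)\leq E\,d(\nu,\pi_0)+\sum_iE\,d(\pi_{i-1}P_i^l,\pi_i). \tag{3·10}$$

The first term is the distance between the joint law of $(\beta,Y_0)$ and the product of its marginals. By convexity, it is at most the expected distance between $N(Xb,t_0^{-1}I)$ and $N(X\tilde b,t_0^{-1}I)$ for independent draws $b,\tilde b$ from $\nu$. By (3·2), this is at most $2N^{-3}+Ne^{-N}$.

Fix $i$, and put $t=t_{i-1}$ and $\Delta=t_i-t\leq2N^{-3}t$. With $\beta$ denoting the true coefficient vector,

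$$t_iY_i-tY_{i-1}=\Delta X\beta+\Delta^{1/2}\xi,$$

where $\xi$ is standard normal. Therefore

$$\frac{d\pi_i}{d\pi_{i-1}}(b)\propto\exp\{\Delta^{1/2}\xi'X(b-\beta)-\tfrac12\Delta\|X(b-\beta)\|^2\}. \tag{3·11}$$

Let $\mathcal G=\{b:\|X(b-\beta)\|^2\leq16N/t\}$. At either level, the residual of a posterior draw has the same law as the true error. Since $\operatorname{pr}(\chi_n^2>4N)\leq e^{-N/2}$, both $\pi_{i-1}(\mathcal G^c)$ and $\pi_i(\mathcal G^c)$ have expectation at most $2e^{-N/2}$.

Thus, with probability at least $1-5e^{-N/4}$, both masses are at most $e^{-N/4}$ and $\|\xi\|^2\leq4N$. In that case the exponent in (3·11) is bounded in absolute value on $\mathcal G$ by

$$8N(\Delta/t)^{1/2}+8N\Delta/t\leq\tfrac1{10}.$$

It follows that $\pi_{i-1}(\cdot\mid\mathcal G)\leq2\pi_i$.

Theorem 3·1 applies to $t_i^{1/2}Y_i$ and $t_i^{1/2}\beta$, because (3·1) is invariant under scaling. Lemma 3 and Jensen's inequality give

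$$E\,d(\pi_{i-1}P_i^l,\pi_i)\leq6e^{-N/4}+(2N^{-20})^{1/2}\leq2N^{-10}.$$

Substitution in (3·10) proves the error bound. The number of levels, the number of moves per level and the cost of a move are all polynomial in $N$. □

For example, let $m\geq n$ and let $X$ have independent standard normal entries. With high probability, (2·1) holds with $\kappa=4$ and $s$ of order $n/\log m$ (Baraniuk, Davenport, DeVore & Wakin, 2008). Condition (2·2) then holds whenever $n\geq\max(1,pm)(\log N)^{132}$.

To select a model, run the sampler independently $N^4$ times on the same data.

**THEOREM 3·3.** *Assume the conditions of Theorem 3·2.*

(i) *Select the support that occurs most often among the draws. The probability that it is wrong exceeds that of any other selection rule by at most $4N^{-2}$.*

(ii) *Suppose that wrongly including variable $j$ costs $c_{0j}\in[0,1]$, that wrongly omitting it costs $c_{1j}\in[0,1]$, and that costs add. Let $\hat r_j$ be the proportion of draws containing $j$. The rule that includes $j$ when $c_{1j}\hat r_j>c_{0j}(1-\hat r_j)$ has expected cost within $3N^{-1}$ of the minimum over all rules.*

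*Proof.* Let $r(J)$ be the posterior probability of the model $J$ and $\hat r(J)$ its observed frequency. The conditional variances of the frequencies sum to at most $N^{-4}$. By Theorem 3·2,

$$E\max_J|\hat r(J)-r(J)|\leq2N^{-2}.$$

The optimal rule maximizes $r$, and maximizing $\hat r$ loses at most twice this amount. This proves (i).

For (ii), let $r_j$ be the posterior inclusion probability. The excess posterior cost for variable $j$ is at most $2|\hat r_j-r_j|$, and $E|\hat r_j-r_j|\leq\frac32N^{-2}$. Sum over $j$. □

The competitors in (i) include exhaustive search with any criterion and any penalty. Along a sequence of problems satisfying the conditions, the rule is consistent whenever some rule is. Since $N\geq n$, its error probabilities are summable whenever those of some rule are, and it is then strongly consistent.

## 4. THE DENSE CASE

When $X$ has full column rank, sparsity can be replaced by separation of the possible coefficient values. All $2^m$ models may then be equally likely. Here we take $\sigma=1$ but do not normalize $a_2$.

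**THEOREM 4·1.** *Suppose that (2·1) holds with $s=m$ and that $N\geq2\kappa$. Let the $\beta_j$ be independent, each with a known law on at most $N$ points. Suppose that these points are at least $\Delta$ apart and are bounded in absolute value by $a_2^{-1/2}e^N$. If*

$$a_1\Delta^2\geq2100\log(2\kappa\log N), \tag{4·1}$$

*then there is a sampler for which the conclusions of Theorems 3·2 and 3·3 hold.*

*Proof.* Put $G_1=\frac12a_1I$ and $G_2=G-G_1$. Generate $\xi\sim N(0,G_1-G_1G^{-1}G_1)$ independently, and set

$$U_1=G_1G^{-1}X'Y+\xi,\qquad U_2=X'Y-U_1.$$

Given $\beta$, these vectors are independent, with $U_i\sim N(G_i\beta,G_i)$. The posterior given $(U_1,U_2)$ is the posterior given $Y$.

The vector $U_2$ is equivalent to a regression with unit error variance and Gram matrix $G_2$. Its eigenvalues lie in $[\frac12a_1,a_2]$, so it satisfies (2·1) with $s=m$ and ratio $2\kappa$.

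Put $Z=2U_1/a_1$. The pairs $(\beta_j,Z_j)$ are independent, and $Z_j-\beta_j\sim N(0,2/a_1)$. Hence the law of $\beta$ given $Z$ is an explicit product measure. Run the sampler of § 3 on the regression given by $U_2$, with this product measure as prior.

Let $z_j$ be a possible value of $\beta_j$ nearest to $Z_j$. The events $\{\beta_j\neq z_j\}$ are independent, and by (4·1) their probabilities are at most

$$2\exp(-a_1\Delta^2/16)\leq(2\kappa\log N)^{-130}.$$

At any level of the sampler, each posterior draw has the same joint law with $Z$ as the true vector. Two draws can differ only on

$$\{j:\beta_j\neq z_j\}\cup\{j:\tilde\beta_j\neq z_j\}.$$

Lemma 2 therefore gives (3·5), with the probability now also averaged over $Z$.

Condition (3·1) was used in § 3 only to obtain (3·5). All the other steps hold conditionally on $Z$, and their bounds can be averaged over $Z$. □

Suppose that $m=n=N$, that $\kappa$ is bounded, and that each coefficient is $0$ or $\Delta$ with equal probability. Even if the other coefficients are revealed, variable $j$ is misclassified with probability at least $\Phi(-\frac12a_2^{1/2}\Delta)$. At equality in (4·1), every rule therefore makes at least $m/(\log m)^{O(1)}$ errors on average. The theorem thus applies far below the signal strength needed to identify the true model.

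## 5. SOME COMMENTS ON THE CHOICE OF THE PRIOR

The prior plays the part of the penalty, and the data should be allowed to choose it. Let $\theta$ index a finite list of candidates $(\sigma_\theta,\nu^\theta)$ with prior weights $w_\theta$. The candidates may differ in error variance, sparsity and the law of the nonzero coefficients. We again take $a_2=1$.

**THEOREM 5·1.** *Let $M$ be a sufficiently large integer bounding $n$, $m$, $\kappa$ and the number of candidates. Assume (2·1) and (2·2) with $N=M^3$. Suppose that every $\nu^\theta$ is a product law satisfying (3·1), that $\nu^\theta(\|\beta\|_\infty>e^M)\leq N^{-3}$, and that $e^{-M}\leq\sigma_\theta\leq e^M$. For data generated from this mixture, the joint posterior of $(\theta,\beta)$ can be sampled in time polynomial in $M$, with expected total variation error at most $M^{-2}$.*

*Proof.* Let $v$ run through the values $\exp(6M-i/M)$, for $0\leq i\leq9M^2$, followed by zero. Generate the path $Y(v)=Y+\mathcal W(v)$. Let $f_\theta$ be its joint density under $\theta$. We approximate the successive conditional densities in $f_\theta$.

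For the first point use $N\{0,(\sigma_\theta^2+e^{6M})I\}$. Its total variation error is at most $N^{-3}+Me^{-2M}$.

Let $v>\bar v$ be consecutive values, and put $\rho=(\sigma_\theta^2+\bar v)/(\sigma_\theta^2+v)$. Then $(1-\rho)/\rho\leq2/M$. Given $\beta=b$ and the preceding points, $Y(\bar v)$ has the normal density $\phi_b$ with mean $\rho Y(v)+(1-\rho)Xb$ and covariance $\rho(v-\bar v)I$. The required conditional density is the average of $\phi_b$ over the posterior given $\theta$ and $Y(v)$. Replace it by the average over $N^4$ independent runs of the sampler of Theorem 3·2, applied to $Y(v)$ with fresh random numbers.

To bound the error, let $\phi$ be the normal density with the same covariance and mean $Y(v)$. If $\|Xb-Y(v)\|^2\leq4M(\sigma_\theta^2+v)$, then

$$\int\frac{\phi_b^2}{\phi}=\exp\Big\{\frac{1-\rho}{\rho}\,\frac{\|Xb-Y(v)\|^2}{\sigma_\theta^2+v}\Big\}\leq e^8.$$

By the Cauchy–Schwarz inequality, such draws contribute at most $e^4N^{-2}$ to the expected $L_1$ sampling error. Under $\theta$, the other draws have probability at most $e^{-M/2}+N^{-2}$. The expected $L_1$ bias is at most $2N^{-2}$. Each conditional density therefore has expected $L_1$ error at most $cN^{-2}$ under $\theta$.

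When the random numbers used by the samplers are fixed, the product $\hat f_\theta$ of the approximate conditional densities is itself a probability density for the path. Replacing the factors one at a time gives

$$E\|\hat f_\theta-f_\theta\|_1\leq cM^2N^{-2}=cM^{-4}.$$

Thus $w_\theta\hat f_\theta$ and $w_\theta f_\theta$ are joint densities of $\theta$ and the path whose expected $L_1$ distance is at most $cM^{-4}$. Their conditional laws for $\theta$ differ on average by at most twice this amount. The true conditional law given the path is the posterior given $Y$.

Draw $\theta$ with probabilities proportional to $w_\theta\hat f_\theta$, evaluated at the generated path. Then run the sampler for that candidate on $Y$. Under the true joint law of $(\theta,Y)$, this last step has expected error at most $N^{-2}$. The total error is at most $cM^{-4}+N^{-2}\leq M^{-2}$. □

The proof of Theorem 3·3 now applies to the mixture, with $M$ in place of $N$.

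Our guarantees are averages over data generated from the prior, and some restriction on the data is unavoidable. Let $G=I+A/6$, where $A$ is the adjacency matrix of a cubic graph, and let each coefficient take the values $0$ and $(12m)^{1/2}$. Here $\kappa\leq3$. However sparse the prior, $Y$ can be chosen so that the posterior probability of a model is proportional to the exponential of the size of the cut it defines. A sampler valid for every $Y$ would then solve the NP-hard maximum cut problem for cubic graphs.

Unlike Rao & Wu, we assume normal errors; this is used in (3·6) and in adding noise to the data. We have not tried to reduce the exponents, and the run lengths proved sufficient are far too large for practical use. We do not know whether, for $s=m$, condition (2·2) can be replaced by a bound on $p$ depending on $\kappa$ alone.
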